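# The Price of Making a Graph Fair for Every Convolutional Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias metrics for graphs compare connections across sensitive groups, in the hope that models built on a balanced graph will be fair. We study what it costs to guarantee this. Call a graph-shift operator $S$ *universally fair* if the outputs $\phi([SX]_i)$ satisfy demographic parity for every feature matrix $X$ and every readout $\phi$. Let $\Delta(S)$ be the largest Wasserstein disparity obtainable with normalized features and a 1-Lipschitz readout. For arbitrary groups, $\Delta(S)$ is given by a semidefinite program and equals the least distortion of a randomized universally fair repair.

Our main result replaces the randomized repair by one undirected graph on the same nodes. For two groups of equal size, the spectral-norm distance from $S$ to the universally fair real-weighted graphs lies between $\Delta(S)$ and $\Delta(S)+O(\sqrt{r\|S\|})$, where $r$ is the largest row norm. The error term has no dependence on the number of nodes, and its order is optimal for signed graphs. Nonnegative and unweighted graphs can be repaired within their own class with leading constant $2/\sqrt3$. For other group proportions, the constants depend on their common denominator.

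Finally, suppose that we only observe stationary signals whose unknown power spectral density satisfies $\alpha|\lambda|\le|f(\lambda)-f(0)|\le\beta|\lambda|$. A repair can then be computed without identifying the graph, at the cost of a factor $\beta/\alpha$ and the covariance estimation error.

## 1. Introduction

An estimated graph is often reused by many models, with features that were unknown when the graph was built. This is the reason to remove bias from the graph itself: one intervention should protect every later use.

Navarro et al. (2025) pursue this goal for graph-stationary data. They measure bias by comparing average edge weights across groups, constrain these measurements during estimation, and show that their error bounds deteriorate only when the target graph is biased. They leave fairness beyond one hop open. Their work raises three further questions. Which property of a graph guarantees fair downstream outcomes? How much accuracy does it cost? Can the required repair be learned from stationary data?

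Balanced neighborhoods do not give the guarantee. In Example 1, every node sends exactly half of its walks of every length to each group. Yet one aggregation step turns a fair feature into a classifier that accepts half of one group and none of the other.

We therefore require parity for all *convolutional models*, meaning models whose last graph operation is multiplication by the shift, followed by any node-wise readout. A graph has this property when its nodes split into demographically balanced sets with identical neighborhoods. Finding the nearest such graph is a combinatorial problem in the spectral norm. We show that a convex program nevertheless governs its value. Our contributions are the following.

1. We define a bias metric $\Delta(S)$ as the worst disparity over normalized convolutional models. For arbitrary groups, one randomized repair makes all convolutional models exactly fair with distortion $\Delta(S)$, and no repair does better (Theorem 1).

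2. For two equal groups, a single undirected real-weighted graph achieves this cost up to a dimension-free error (Theorem 2). The error is $O(d^{-1/4})$ for a normalized adjacency matrix of minimum degree $d$. This determines the whole tradeoff between fairness and accuracy up to the same error (Corollary 1). The general error term has optimal order for signed graphs (Theorem 3). Nonnegative graphs, unweighted graphs and other fixed group proportions cost constant factors.

3. Under the two-sided condition on the power spectral density stated above, the covariance alone gives an approximately optimal repair (Theorem 4). No sparsity, eigengap or identifiability assumption is needed. For detecting bias in dense graphs, the resulting sample size has optimal order (Theorem 5).

### 1.1 Related Work

#### 1.1.1 Fairness on Graphs

Dyadic parity (Li et al., 2021; Navarro et al., 2025) and its multi-hop variants (Marey et al., 2026) compare how nodes connect to groups. Dong et al. (2022) pose the problem of debiasing a network independently of the model. They reduce coordinate-wise Wasserstein distances for a given attribute matrix. Kariotakis and Konar (2026) bound downstream parity gaps using group means and within-group variances of the representations. These are upper bounds, and for nonlinear predictors they need not vanish on fair representations. To our knowledge, no earlier result characterizes the spectral distance to a graph that is fair for all features and readouts.

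#### 1.1.2 Repair by Optimal Transport

For a fixed predictor, the cheapest way to reach parity is to transport each group to a Wasserstein barycenter (Feldman et al., 2015; Chzhen et al., 2020; Le Gouic et al., 2020). Closest to our setting, Laclau et al. (2021) apply this idea to the rows of an adjacency matrix, with a cost summed over rows. Our randomized repair also averages coupled rows, but the coupling is chosen against the worst features.

For two groups, the minimax identity in Theorem 1 is that of the subspace robust Wasserstein distance of Paty and Cuturi (2019). We combine it with the multi-marginal formula of Agueh and Carlier (2011). Our balanced sets resemble the fairlets of Chierichetti et al. (2017).

#### 1.1.3 Spectral Rounding

The proof of Theorem 2 combines four existing ideas: bit-by-bit rounding (Lovász et al., 1986), cutting long alternating cycles (Arora et al., 2002), the Kadison–Singer theorem (Marcus et al., 2015), and Krein's norm-preserving completion (see Davis et al., 1982). Haqi and Oveis Gharan (2026) study a related rounding problem for matchings, which controls cuts up to polylogarithmic factors.

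## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the semidefinite order. The quadratic Wasserstein distance is $\mathcal W_2$. For $S\in\mathbb R^{N\times N}$ with rows $s_i^\top$, set
$$
r(S)=\max_i\|s_i\|,\qquad \rho(S)=\sqrt{r(S)\,\|S\|}.
$$
Thus $r(S)\le\rho(S)\le\|S\|$. The notation $O_b(\cdot)$ hides a factor bounded by a fixed polynomial in $b$.

### 2.2 Graph Signal Processing

A *graph* is a real symmetric matrix $S$ with zero diagonal, used as the graph-shift operator. An unweighted adjacency matrix of maximum degree $d$ has $\rho\le d^{3/4}$. A symmetrically normalized adjacency matrix of an unweighted graph of minimum degree $d$ has norm one and $\rho\le d^{-1/4}$. A zero-mean signal is *stationary* on $S$ if its covariance is $C=f(S)$ for some function $f$, its power spectral density (Segarra et al., 2017).

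The nodes are partitioned into $G\ge2$ nonempty groups $V_1,\dots,V_G$, with sizes $N_g$, proportions $p_g=N_g/N$ and indicator vectors $z^{(g)}$. A set $\Gamma$ is *balanced* if $|\Gamma\cap V_g|=p_g|\Gamma|$ for all $g$. The smallest size of a nonempty balanced set is
$$
b=N/\gcd(N_1,\dots,N_G).
$$
This is the common denominator of the proportions, and $b=2$ means two groups of equal size.

For a partition $\mathcal B$ into balanced blocks, $P_{\mathcal B}$ is the orthogonal projector that averages within blocks, and $Q_{\mathcal B}=I-P_{\mathcal B}$.

## 3. Measuring Bias for Downstream Models

### 3.1 Universal Fairness

A convolutional model assigns to node $i$ the output $\phi(X^\top s_i)$, where $X\in\mathbb R^{N\times k}$ and $\phi$ is measurable. The matrix $X$ may come from any number of earlier layers and may contain the sensitive attribute. We exclude skip connections around the last aggregation, since such a connection can output the group label on any graph.

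**Definition 1.** A matrix $S$ is *universally fair* if, for all $k$, $X$ and $\phi$, the law of $\phi(X^\top s_i)$ for $i$ uniform in $V_g$ does not depend on $g$. For a random matrix, the law also includes the draw of the matrix, independently of $i$.

Taking $X=I$ shows that this holds exactly when the law of the row $s_i$ is the same in every group. For a deterministic matrix, it means that each class of equal rows is balanced:
$$
S\text{ is universally fair}\iff Q_{\mathcal B}S=0\text{ for some balanced partition }\mathcal B. \tag{1}
$$
Every power $S^k$, $k\ge1$, is then universally fair as well, so the guarantee covers all hops. If $S$ is symmetric, exchanging two nodes of a block is an automorphism. Hence all relabeling-equivariant node scores of the graph, such as centralities, also satisfy parity.

### 3.2 Universal Bias

For $Y\in\mathbb R^{N\times k}$, let $\mu_g$ be the empirical law of its rows in $V_g$. We measure disparity by the barycentric cost, and bias by its worst case:
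$$
D(Y)^2=\min_\nu\sum_g p_g\,\mathcal W_2^2(\mu_g,\nu),\qquad
\Delta(S)=\sup_{k,\ \|X\|_F^2\le N}D(SX). \tag{2}
$$
The quantity $D(SX)$ is the least root-mean-square change that makes the messages of one known model fair. A 1-Lipschitz readout cannot increase it. Taking $X=I$ shows that $\Delta(S)=0$ exactly when $S$ is universally fair.

For two groups, $D^2=p_1p_2\mathcal W_2^2(\mu_1,\mu_2)$. In this case the node-wise metric of Navarro et al. (2025) is
$$
R_{\rm N}(S)=\|Su\|^2/N,\qquad u=z^{(1)}/N_1-z^{(2)}/N_2 .
$$
The group means of $Sx$ differ by $u^\top Sx$, so every graph satisfies $\Delta(S)^2\ge N_1N_2R_{\rm N}(S)$. There is no converse.

**Example 1.** Replace the vertices of an 8-cycle by classes $\Gamma_0,\dots,\Gamma_7$ of even size $m$. Join consecutive classes completely, with weights $1/(2m)$. Put $\Gamma_0,\Gamma_4$ in $V_1$, put $\Gamma_2,\Gamma_6$ in $V_2$, and split every odd class equally. Then $S^ku=0$ for all $k\ge1$.

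Let $x$ equal $\sqrt2$ on $\Gamma_7\cup\Gamma_1$, $-\sqrt2$ on $\Gamma_3\cup\Gamma_5$, and zero elsewhere. This feature has the same law in both groups, and $\|x\|^2=N$. However, $Sx$ equals $\pm\sqrt2$ on $\Gamma_0\cup\Gamma_4$ and vanishes elsewhere. The rule $|[Sx]_i|>1$ accepts half of $V_1$ and none of $V_2$. Moreover $\Delta(S)\ge1/2$, while $\|S\|=1$.

## 4. Universally Fair Graph Repair

### 4.1 Repair via Convex Optimization

We measure a possibly random repair $\tilde S$ by the worst change that it causes in the messages:
$$
\operatorname{dis}(\tilde S,S)^2=\sup_{\|X\|_F\le1}\mathbb E\|(\tilde S-S)X\|_F^2=\big\|\mathbb E(\tilde S-S)^\top(\tilde S-S)\big\|.
$$
For a deterministic repair, the distortion is $\|\tilde S-S\|$.

Let $\mathcal P$ be the set of distributions on tuples $t\in V_1\times\dots\times V_G$ with uniform marginals. With $m_t=\sum_gp_ge_{t_g}$, define
$$
Q_\pi=N\sum_t\pi_t\sum_gp_g(e_{t_g}-m_t)(e_{t_g}-m_t)^\top=I-N\sum_t\pi_t\,m_tm_t^\top. \tag{3}
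$$
The two expressions show that $0\preceq Q_\pi\preceq I$.

The *$\pi$-repair* of $S$ is the following random matrix. Each node $i\in V_g$ draws a tuple $t$ from $\pi$ conditioned on $t_g=i$, and replaces its row by the average $m_t^\top S$.

**Theorem 1.** *For every $S\in\mathbb R^{N\times N}$ and arbitrary groups,*
$$
\Delta(S)=\min_{\pi\in\mathcal P}\|Q_\pi^{1/2}S\|=\min_{\tilde S}\operatorname{dis}(\tilde S,S), \tag{4}
$$
*where the last minimum is over universally fair random matrices. Every $\pi$-repair is universally fair and has distortion $\|Q_\pi^{1/2}S\|$.*

The proof is in Appendix B. The left side of (4) lets the repair depend on the features, while the right side fixes it beforehand. In the worst case, the two cost the same.

Minimizing $\|S^\top Q_\pi S\|$ is a semidefinite program, of polynomial size for fixed $G$. Equation (4) also gives
$$
|\Delta(S)-\Delta(S')|\le\|S-S'\|,\qquad \Delta(S)\le\|Q_{\mathcal B}S\|, \tag{5}
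$$
where the second bound follows from the first with $S'=P_{\mathcal B}S$.

### 4.2 Performance Guarantees for a Single Graph

The $\pi$-repair is directed, and it is fair only in distribution, for features independent of the draw. A published graph must remain fair for models that are trained after seeing it. Our main result provides such a graph.

**Theorem 2.** *There are constants $K_b$, bounded by a polynomial in $b$ and with $K_2=1$, such that the following holds for every symmetric $S$. Every universally fair matrix $S'$ satisfies $\|S-S'\|\ge\Delta(S)$. Conversely:*

*(i) There is a universally fair graph $S'$ with real weights such that*
$$
\|S-S'\|\le K_b\,\Delta(S)+O_b(\rho(S)).
$$

*(ii) If $S$ is nonnegative, there is a nonnegative universally fair graph $S'$, with at most $b^2$ times as many nonzero entries, such that*
$$
\|S-S'\|\le\tfrac{2}{\sqrt3}K_b\,\Delta(S)+O_b(\rho(S)).
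$$

*(iii) If $S$ is an unweighted graph of maximum degree $d$, there is an unweighted universally fair graph with the error bound in (ii). Its average degree differs from that of $S$ by $O_b(\sqrt d)$.*

*For fixed $G$, a randomized polynomial-time algorithm achieves the error bounds in (i) and (ii) in expectation, with $\rho(S)$ replaced by $\rho(S)(\log N)^{1/4}$.*

The proof is in Appendix F. No random graph model or expansion property is assumed.

For example, take two equal groups and the normalized adjacency matrix of any graph of minimum degree $d$. If every normalized model is fair to within $\delta$, then the graph is within $\delta+O(d^{-1/4})$ of one on which every convolutional model is exactly fair. This is informative for large constant $d$, however large $N$ is.

The theorem also determines the cost of partial fairness.

**Corollary 1.** *For two equal groups, every graph $S$ and every $\tau\ge0$,*
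$$
(\Delta(S)-\tau)_+\le\min_{S':\,\Delta(S')\le\tau}\|S-S'\|\le(\Delta(S)-\tau)_++O(\rho(S)),
$$
*where the minimum is over real-weighted graphs.*

This is a conditional tradeoff in the sense of Navarro et al. (2025), with matching leading terms. Each unit of bias removed costs one unit of accuracy.

The Kadison–Singer theorem suggests that the rounding error should have order $r(S)$. In fact, the larger term $\sqrt{r(S)\|S\|}$ is necessary.

**Theorem 3.** *There are an absolute constant $c>0$ and signed graphs $S$ with two equal groups and arbitrarily small $r(S)/\|S\|$ such that every universally fair matrix $S'$ satisfies*
$$
\|S-S'\|\ge\Delta(S)+c\,\rho(S).
$$

The proof is in Appendix G. The obstruction comes from winding numbers. A fractional matching can use both directions around a cycle, whereas a matching of nearly minimal total length must mostly use one.

**Remark 1.** Dependence on $b$ in Theorem 2 is unavoidable. If $b=N$, then (1) leaves only the empty graph. The graph $(\mathbf 1\mathbf 1^\top-I)/N$ is at distance $1-1/N$ from it, although $\Delta\le1/N$ and $\rho\le N^{-1/4}$. For such group sizes, one should use the randomized repair.

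### 4.3 Repair via the Shared Eigenbasis

Now let the graph $S^*$ be unknown. By (4), its bias depends only on $(S^*)^2$, and it is monotone in the semidefinite order. We therefore need the eigenvectors of $S^*$, but only the rough magnitudes of its eigenvalues. Stationary data supply both under the following condition.

**Assumption 1.** The covariance is $C=f(S^*)$, and there are $0<\alpha\le\beta$ such that
$$
\alpha|\lambda|\le|f(\lambda)-f(0)|\le\beta|\lambda|\quad\text{for every eigenvalue }\lambda\text{ of }S^*.
$$

Write $\kappa=\beta/\alpha$. None of $f$, $\alpha$ and $\beta$ needs to be known, and $f$ need not be injective. When $\|S^*\|\le1$, the diffusion model $f(\lambda)=e^{t\lambda}$ with $t>0$ allows $\kappa=e^t$. The Markov random field $f(\lambda)=(1-a\lambda)^{-1}$ with $0<a<1$ allows $\kappa=(1+a)/(1-a)$.

Given a symmetric estimate $\hat C$ and a tolerance $\epsilon$, solve the convex problem
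$$
(\hat T,\hat c)\in\operatorname*{argmin}_{T=T^\top,\ c\in\mathbb R}\ r(T)\quad\text{s.t.}\quad\|T+cI-\hat C\|\le\epsilon. \tag{6}
$$
Let $\hat\pi$ minimize (4) for $\hat T$. Let $\hat{\mathcal B}$ be the balanced partition for $\hat T$ given by Lemma 4 in Appendix A.

**Theorem 4.** *Suppose that Assumption 1 holds and $\|\hat C-C\|\le\epsilon$. Put $\eta=4\epsilon+2\beta r(S^*)$. Then:*

*(i) $\alpha\Delta(S^*)-\eta\le\Delta(\hat T)\le\beta\Delta(S^*)+\eta$.*

*(ii) The $\hat\pi$-repair of $S^*$ is universally fair, with distortion at most $\kappa\Delta(S^*)+2\eta/\alpha$.*

*(iii) The matrix $P_{\hat{\mathcal B}}S^*$ is universally fair, and*
$$
\|S^*-P_{\hat{\mathcal B}}S^*\|\le\kappa K_b\,\Delta(S^*)+O_b\big(\kappa\rho(S^*)+\epsilon/\alpha\big).
$$
*The symmetric matrix $P_{\hat{\mathcal B}}S^*P_{\hat{\mathcal B}}$ is universally fair and satisfies $2/\sqrt3$ times this bound.*

The proof is in Appendix H. These repairs only ask designated nodes to average their signals or messages, so they can be applied to a network whose edges are never learned. Their fairness is exact even when $\hat C$ is poor.

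For $M\ge N$ independent Gaussian signals, the sample covariance allows $\epsilon=O(\|C\|\sqrt{N/M})$ with probability at least $1-2e^{-N}$ (Vershynin, 2018). If $C$ has at most $s$ nonzero entries per row and $M\ge\log N$, thresholding allows $\epsilon=O(s\|C\|\sqrt{\log N/M})$ with probability at least $1-1/N$ (Bickel and Levina, 2008). Without sparsity, the linear dependence on $N$ is needed even to detect bias.

**Theorem 5.** *Let $8\mid N$, let $0<\theta\le1/2$, and take two equal groups and $f(\lambda)=1+\lambda/2$. Consider nonnegative graphs with $\|S^*\|=1$, $r(S^*)\le\sqrt{8/N}$ and $R_{\rm N}(S^*)=0$. Given $M\le N/(8\theta^2)$ independent Gaussian signals, every test of $\Delta(S^*)=0$ against $\Delta(S^*)\ge\theta/\sqrt2$ has worst-case error probabilities whose sum is at least $1/2$.*

The proof is in Appendix I. Theorem 4(i) solves this testing problem with $O(N/\theta^2)$ signals whenever $\theta\sqrt N$ exceeds a sufficiently large constant.

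## 5. Conclusion

The worst bias that a convolutional model can produce on a graph also measures the cost of protecting all such models. The equality is exact for randomized repairs. For two equal groups and real weights, it holds for one undirected graph up to an additive error of optimal order. Under Assumption 1, stationary data suffice to find an approximately optimal repair.

We have not determined the best constants $K_b$ for $b>2$, or the best leading constant and error exponent for nonnegative graphs. Recent algorithms for the Kadison–Singer problem (Ezeunala and Jiang, 2026; Jadbabaie et al., 2026) may remove the logarithm from our polynomial-time bound.

## Appendix A. Auxiliary Results

In the first two lemmas, $Z_0\succeq0$ is deterministic, $Z_1,\dots,Z_m$ are independent random positive semidefinite $n\times n$ matrices with $n\ge2$, and $Z=\sum_{j\ge0}Z_j$. The cited results accommodate $Z_0$ by splitting it into many equal summands.

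**Lemma 1** (higher-rank Kadison–Singer theorem). *If each $Z_j$ takes finitely many values and $\mathbb E\operatorname{tr}Z_j\le\gamma$ for $j\ge1$, then some outcome satisfies*
$$
\|Z\|^{1/2}\le\|\mathbb EZ\|^{1/2}+\sqrt\gamma .
$$

This extension of Marcus et al. (2015) is due to Cohen, Brändén and Bownik. It is a rescaling of Theorem 1.1 in Bownik (2024).

**Lemma 2** (matrix Chernoff bound). *If $\|Z_j\|\le\gamma$ almost surely for $j\ge1$, then*
$$
(\mathbb E\|Z\|)^{1/2}\le\|\mathbb EZ\|^{1/2}+\sqrt{2\gamma\log n}.
$$

With $\mu=\|\mathbb EZ\|$, Theorem 5.1.1 of Tropp (2015) gives $\mathbb E\|Z\|\le\mu(e^\theta-1)/\theta+\gamma\log n/\theta$ for $\theta>0$. The lemma follows by taking $\theta=\min\{1,\sqrt{\gamma\log n/\mu}\}$.

**Lemma 3.** *Let $U,U'$ be disjoint sets of equal size. Let $a_i\in\mathbb R^n$, for $i\in U\cup U'$, satisfy $\|a_i\|\le r$ and $\sum_ia_ia_i^\top\preceq\sigma^2I$, where $n\ge2$ and $0<r\le\sigma$. For a doubly stochastic matrix $x$ on $U\times U'$, put*
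$$
W(x)=\sum_{i,j}x_{ij}(a_i-a_j)(a_i-a_j)^\top.
$$
*Then some permutation matrix $x^\circ$ satisfies*
$$
\|W(x^\circ)\|^{1/2}\le\|W(x)\|^{1/2}+54\sqrt{r\sigma}.
$$
*A randomized polynomial-time algorithm achieves additive error $O(\sqrt{r\sigma}(\log n)^{1/4})$ in expectation.*

**Lemma 4.** *For every $S\in\mathbb R^{N\times N}$, there is a partition $\mathcal B$ into balanced blocks of size $b$ with*
$$
\|Q_{\mathcal B}S\|\le K_b\Delta(S)+O_b(\rho(S)),
$$
*where $K_2=1$ and $K_b=O_b(1)$. For fixed $G$, a randomized polynomial-time algorithm achieves this in expectation, with an extra factor $(\log N)^{1/4}$ on $\rho(S)$.*

**Lemma 5.** *Let $S$ be symmetric, let $\mathcal B$ have balanced blocks of size $b$, and put $q=\|Q_{\mathcal B}S\|$. Then*
$$
\|S-P_{\mathcal B}SP_{\mathcal B}\|\le2q/\sqrt3.
$$
*There is also a graph $S'$ with $Q_{\mathcal B}S'=0$ and $\|S-S'\|\le q+O_b(r(S))$. In the settings of Theorem 2(ii) and (iii), there are graphs of the kinds described there with $Q_{\mathcal B}S'=0$ and $\|S-S'\|\le2q/\sqrt3+O_b(r(S))$.*

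## Appendix B. Proof of Theorem 1

Let $Y$ have rows $y_i^\top$, and put $\bar y_t=Y^\top m_t$. We first recall why
$$
D(Y)^2=\min_{\pi\in\mathcal P}\mathbb E_{t\sim\pi}\sum_gp_g\|y_{t_g}-\bar y_t\|^2=\frac1N\min_{\pi\in\mathcal P}\operatorname{tr}(Y^\top Q_\pi Y). \tag{7}
$$
Given $\pi$, taking $\nu$ to be the law of $\bar y_t$ proves one inequality. Given $\nu$, draw $y\sim\nu$ and couple a uniform $t_g\in V_g$ optimally to $y$, for each $g$. The law of $t$ belongs to $\mathcal P$. Replacing $y$ by the weighted mean $\bar y_t$ cannot increase $\sum_gp_g\|y_{t_g}-y\|^2$, which proves the other inequality.

The matrices $\Theta=XX^\top/N$ in (2) range over all $\Theta\succeq0$ with $\operatorname{tr}\Theta\le1$. By (7) and the minimax theorem for bilinear functions on compact convex sets,
$$
\Delta(S)^2=\max_\Theta\min_\pi\operatorname{tr}(\Theta S^\top Q_\pi S)=\min_\pi\|S^\top Q_\pi S\|.
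$$

In the $\pi$-repair, the tuple drawn by a uniform node of any group has law $\pi$. The repair is therefore universally fair. Also,
$$
\mathbb E(\tilde S-S)^\top(\tilde S-S)=\sum_g\sum_tN_g\pi_t\,S^\top(e_{t_g}-m_t)(e_{t_g}-m_t)^\top S=S^\top Q_\pi S.
$$

Finally, let $\tilde S$ be any universally fair random matrix of finite distortion, and let $\|X\|_F^2\le N$. Take $\nu$ in (2) to be the common law of the rows of $\tilde SX$. Then
$$
D(SX)^2\le\frac1N\mathbb E\|(\tilde S-S)X\|_F^2\le\operatorname{dis}(\tilde S,S)^2.\qquad\blacksquare
$$

## Appendix C. Proof of Lemma 3

Rescale so that $\sigma=1$. For an edge $e=ij$, put
$$
B_e=(a_i-a_j)(a_i-a_j)^\top,\qquad H_e=2a_ia_i^\top+2a_ja_j^\top.
$$
Then $0\preceq B_e\preceq H_e$ and $\operatorname{tr}H_e\le4r^2$. Call $x\ge0$ *feasible* if all slacks $u_i=1-\sum_{e\ni i}x_e$ are nonnegative. Extend $W$ to feasible $x$ by
$$
W(x)=\sum_ex_eB_e+2\sum_iu_ia_ia_i^\top=2\sum_ia_ia_i^\top-\sum_ex_e(H_e-B_e). \tag{8}
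$$
Thus $0\preceq W(x)\preceq2I$, and increasing entries of $x$ can only decrease $W(x)$. It suffices to find a partial matching with the required bound, since we may complete it arbitrarily.

First round all entries down to multiples of $2^{-J}$. This creates slacks of at most $|U|2^{-J}$. For $J=O(\log(2|U|/r))$, it increases $\|W\|^{1/2}$ by at most $\sqrt r$. We then remove one binary digit at a time.

Suppose that $x$ is feasible with entries in $h\mathbb Z$, where $h=2^{-j}$ and $j\ge1$. Call an edge *odd* if $x_e/h$ is odd. At each vertex, pair the incident odd edges, leaving at most one unpaired. Following the pairings decomposes the odd edges into open and closed trails. Closed trails have even length because the graph is bipartite. A vertex with an unpaired edge has slack at least $h$, because $1/h$ is even.

Put $\ell=\lceil1/(r\sqrt h)\rceil$, so that $\ell\le2/(r\sqrt h)$.

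**Step 1: cut long trails.** Divide each trail with at least $\ell$ edges into consecutive windows whose lengths lie in $[\ell,2\ell)$. Independently choose a uniform edge in each window and decrease its value by $h$. Call the result $x'$. By (8),
$$
W(x')\preceq W(x)+\sum_{e\text{ chosen}}hH_e.
$$
Each random summand has trace at most $4hr^2$. Odd edges have $x_e\ge h$, so the expectation of the sum is at most $\ell^{-1}\sum_ex_eH_e\preceq(2/\ell)I$. Lemma 1 gives a choice with
$$
\|W(x')\|^{1/2}\le\|W(x)\|^{1/2}+\sqrt{2/\ell}+2r\sqrt h. \tag{9}
$$

Fix this choice. The remaining odd edges form trails of length at most $4\ell$. Each end of an open trail can be assigned its own amount $h$ of slack at that vertex. An end that was originally unpaired uses the original slack. Any other end uses the slack released by the chosen edge with which it was paired.

**Step 2: round short trails.** Independently on each trail $R$, choose uniformly one of the two alternating assignments $\xi_e\in\{-h,h\}$. Set $x''=x'+\xi$. Changes on paired edges cancel, and the assigned slack absorbs the changes at the ends. Hence $x''$ is feasible, with entries in $2h\mathbb Z$.

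Define
$$
Z_R=\sum_{e\in R}(h+\xi_e)B_e+\sum_{\text{ends }(e,i)\text{ of }R}2(h-\xi_e)a_ia_i^\top\succeq0.
$$
Then $W(x'')=Z_0+\sum_RZ_R$, where the deterministic matrix $Z_0\succeq0$ collects the remaining edge values and unassigned slack. Moreover,
$$
\mathbb EW(x'')=W(x'),\qquad \mathbb E\operatorname{tr}Z_R\le16\ell hr^2+4hr^2\le20\ell hr^2.
$$
Lemma 1 and (9) give a choice with
$$
\|W(x'')\|^{1/2}-\|W(x)\|^{1/2}\le\sqrt{2/\ell}+2r\sqrt h+r\sqrt{20\ell h}\le10\sqrt r\,h^{1/4}.
$$

Apply both steps for $j=J,\dots,1$. The result is a partial matching. Since $\sum_{j\ge1}2^{-j/4}<5.3$, the total increase, including the initial rounding, is at most $54\sqrt r$.

**Algorithm.** Put $r'=r\sqrt{2\log n}$. If $r'>1$, any permutation suffices because $W\preceq2I$. Otherwise define $\ell$ using $r'$ and make all choices at random. The summands in Steps 1 and 2 have norms at most $4hr^2$ and $40\ell hr^2$. By Lemma 2 and Jensen's inequality, the conditional expected increase at scale $h$ is $O(\sqrt{r'}h^{1/4})$. Summing over scales proves the claim. $\blacksquare$

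## Appendix D. Proof of Lemma 4

Assume $S\ne0$, and let $\pi$ attain (4).

If $b=2$, then $x=N\pi/2$ is doubly stochastic and $S^\top Q_\pi S=W(x)/2$ with $a_i=s_i$. A permutation $x^\circ$ defines a partition into balanced pairs, for which $S^\top Q_{\mathcal B}S=W(x^\circ)/2$. Lemma 3, with $r=r(S)$ and $\sigma=\|S\|$, proves the claim with $K_2=1$.

In general, put $b_g=p_gb$. These are positive integers with greatest common divisor one.

**A bounded-degree auxiliary graph.** Fix $g\ge2$. Make $b_g$ copies of each node of $V_1$ and $b_1$ copies of each node of $V_g$. Give each pair of copies of $i$ and $j$ the weight $(N/b)\,\pi(t_1=i,t_g=j)$. This defines a doubly stochastic matrix $x$.

For real $y_1,\dots,y_G$ with weighted mean $\bar y$, Cauchy–Schwarz gives
$$
(y_1-y_g)^2\le(p_1^{-1}+p_g^{-1})\sum_hp_h(y_h-\bar y)^2.
$$
Attach the vector $s_i$ to every copy of $i$. It follows that $W(x)\preceq(b_1+b_g)S^\top Q_\pi S$.

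Apply Lemma 3 with $\sigma=\sqrt b\,\|S\|$, and merge the copies again. We obtain a bipartite multigraph $\mathcal H_g$ with degree $b_g$ on $V_1$ and degree $b_1$ on $V_g$. The union $\mathcal H$ of these multigraphs has maximum degree at most $b$. Its Laplacian satisfies
$$
\|S^\top L_{\mathcal H}S\|^{1/2}=O_b(\Delta(S)+\rho(S)). \tag{10}
$$

**Balanced blocks.** Suppose that a component of $\mathcal H$ has $n_g$ nodes in $V_g$. Counting edges gives $n_1b_g=n_gb_1$ for all $g$. Since $\gcd(b_1,\dots,b_G)=1$, the integer $b_1$ divides $n_1$.

The nodes of $V_1$ in this component are connected by hops of length two. The cube of a connected graph has a Hamiltonian path (Karaganis, 1968). We can therefore list these nodes so that consecutive ones are at distance at most six in $\mathcal H$. Cut the list into runs of $b_1$ nodes.

Contract every run in $\mathcal H_g$. Runs then have degree $b_1b_g$, while nodes of $V_g$ have degree $b_1$. Any $k$ runs thus have at least $kb_g$ neighbors. By Hall's theorem, we can assign $b_g$ adjacent nodes of $V_g$ to each run, using each node once. Doing so for all $g\ge2$ produces a partition $\mathcal B$ into balanced blocks of size $b$.

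**Comparison.** Each block is spanned by a tree whose links join nodes at distance at most six in $\mathcal H$. Route each link along a shortest path. Since degrees are at most $b$, each edge is used by $O_b(1)$ links. Two applications of Cauchy–Schwarz give, for every $y$,
$$
y^\top Q_{\mathcal B}y\le b^2\sum_{\text{links }ij}(y_i-y_j)^2\le O_b(1)\,y^\top L_{\mathcal H}y.
$$
Together with (10), this proves the bound.

For the algorithm, it suffices to solve (4) to additive accuracy $\rho(S)\ge N^{-1/4}\|S\|$. We then use the algorithm of Lemma 3. All remaining steps take polynomial time. $\blacksquare$

## Appendix E. Proof of Lemma 5

Assume $S\neq0$, and write $P=P_{\mathcal B}$, $Q=Q_{\mathcal B}$ and $r=r(S)$.

**Averaging.** For a unit vector $y$, put $u=Py$, $v=Qy$ and $s=\|v\|^2$. Then
$$
|y^\top(S-PSP)y|=|v^\top S(2u+v)|\le q\sqrt{s(4-3s)}\le2q/\sqrt3.
$$

**Removing loops.** For a block $\Gamma$, let $w_\Gamma=\mathbf 1_\Gamma/\sqrt b$, so that $\|Sw_\Gamma\|\le\sqrt b\,r$. If $T=PTP$ is symmetric, setting its diagonal blocks to zero preserves $QT=0$. It changes $T$ by $\max_\Gamma|w_\Gamma^\top Tw_\Gamma|$ in norm.

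For $T=PSP$, this change is at most $\sqrt b\,r$. The resulting graph $S_1$ is nonnegative when $S$ is, and it has at most $b^2$ times as many nonzero entries. This proves the nonnegative case.

**Real weights.** With respect to the ranges of $P$ and $Q$, write
$$
S=\begin{pmatrix}S_{11}&B\\B^\top&E\end{pmatrix},\qquad B^\top B+E^2\preceq q^2I.
$$
Put $\mu=q+r$, and use the completion
$$
F=-BE(\mu^2I-E^2)^{-1}B^\top,\qquad R=\begin{pmatrix}F&B\\B^\top&E\end{pmatrix}.
$$
The matrices $\mu I\pm E$ are positive definite. Their Schur complements in $\mu I\pm R$ both equal
$$
\mu\big(I-B(\mu^2I-E^2)^{-1}B^\top\big),
$$
which is positive semidefinite because $B^\top B\preceq\mu^2I-E^2$. Hence $\|R\|\le\mu$.

The matrix $T=S-R$ satisfies $T=PTP$, and
$$
|w_\Gamma^\top Tw_\Gamma|\le\sqrt b\,r+\frac{q\,br^2}{\mu^2-q^2}\le\sqrt b\,r+\frac{br}{2}.
$$
Removing its diagonal blocks gives a graph within $q+O_b(r)$ of $S$.

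**Unweighted graphs.** Here $r=\sqrt d$. Between each pair $e$ of distinct blocks, $S_1$ has a constant value $\omega_e\in[0,1]$. Each block belongs to at most $bd$ pairs with $\omega_e>0$. For these pairs, draw independent Bernoulli variables $\xi_e$ with means $\omega_e$.

On the set of blocks, let $A_e$ be the adjacency matrix of the single edge $e$. Let $I_e$ be the diagonal projector onto its two ends. Define
$$
Z_e=\big(I_e+(\xi_e-\omega_e)A_e\big)\oplus\big(I_e-(\xi_e-\omega_e)A_e\big)\succeq0.
$$
Each $Z_e$ has trace four. Choose a diagonal $Z_0\succeq0$ so that $\mathbb EZ=bd\,I$. Lemma 1 gives an outcome with
$$
bd+\Big\|\sum_e(\xi_e-\omega_e)A_e\Big\|\le(\sqrt{bd}+2)^2.
$$

Join the blocks of $e$ completely when $\xi_e=1$. The resulting unweighted graph satisfies $QS'=0$ and $\|S'-S_1\|\le b(4\sqrt{bd}+4)$. Therefore $\|S'-PSP\|=O_b(\sqrt d)$, which gives the error bound. It also gives the average-degree bound, since $\mathbf 1^\top PSP\mathbf 1=\mathbf 1^\top S\mathbf 1$. $\blacksquare$

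## Appendix F. Proofs of Theorem 2 and Corollary 1

The lower bounds in both statements follow from (5). For the upper bounds in Theorem 2, apply Lemma 5 to the partition from Lemma 4, and use (1) and $r(S)\le\rho(S)$. The two weighted constructions in Lemma 5 are explicit, which gives the algorithmic claim.

For Corollary 1, use the same partition and put $q=\|Q_{\mathcal B}S\|\le\Delta(S)+O(\rho(S))$. If $q\le\tau$, then $S$ itself is feasible by (5). Otherwise let $S_0$ be the real-weighted graph from Lemma 5, and set
$$
S'=(\tau/q)S+(1-\tau/q)S_0.
$$
Then $\Delta(S')\le\|Q_{\mathcal B}S'\|=\tau$ and $\|S-S'\|\le q-\tau+O(r(S))$. $\blacksquare$

## Appendix G. Proof of Theorem 3

**Construction.** Let $L$ be a large multiple of four. For $t\in\mathbb Z_{2L}$, define a unit vector $w_t\in\mathbb R^L$ with coordinates $j=0,\dots,L-1$. Set $w_t(j)=L^{-1/2}$ if $(j-t)\bmod 2L<L$, and $w_t(j)=-L^{-1/2}$ otherwise. With $\operatorname{dist}$ denoting cyclic distance,
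$$
w_{t+L}=-w_t,\qquad w_t-w_{t+1}=\pm\frac{2}{\sqrt L}e_{t\bmod L},\qquad\|w_t-w_{t'}\|^2=\frac{4\operatorname{dist}(t,t')}{L}.
$$
Let $v_t$ travel around the square $\{\pm\sqrt2\}^2$ with period four. The step from $t$ to $t+1$ flips the first coordinate for even $t$ and the second for odd $t$.

There are orthogonal matrices $O_1,\dots,O_{L^2}$ such that
$$
\Big\|\sum_{u,t}O_uw_tw_t^\top O_u^\top\Big\|\le16L^2,\qquad\langle O_uw_t,O_{u'}w_{t'}\rangle\le\tfrac12\quad\text{whenever }u\ne u'. \tag{11}
$$
To see this, choose them independently from Haar measure. For fixed $t$, Lemma 2 bounds the expected norm of the sum over $u$ by $4L$. By Markov's inequality, the first condition holds with probability at least $1/2$. By the spherical cap bound, the second fails with probability at most $4L^6e^{-L/8}$, which tends to zero.

Create $L^2$ cycles of nodes $(u,t)$, placing even $t$ in $V_1$ and odd $t$ in $V_2$. Let $B$ have rows
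$$
a_{u,t}=L^{-1}\big(O_uw_t,\ e_u\otimes v_t\big)\in\mathbb R^L\oplus\mathbb R^{2L^2}.
$$
These rows have norm $\sqrt5/L$. By (11), $\|B\|^2\le16+8/L\le17$. The first $L\times L$ block of $B^\top B$ has trace $2L$, so $\|B\|^2\ge2$.

Let $J=(2L^2)^{-1/2}[I\ \cdots\ I]$ contain $2L^2$ identity blocks, so that $JJ^\top=I$. Define
$$
S=\begin{pmatrix}0&BJ\\J^\top B^\top&0\end{pmatrix}.
$$
Each column of $B$ gives $2L^2$ auxiliary nodes with identical rows. Put half of them in each group. Then $\sqrt2\le\|S\|\le\sqrt{17}$ and $r(S)\le3/L$. In particular, $r(S)/\|S\|\to0$ and $\rho(S)=O(L^{-1/2})$.

**Fractional cost.** Give every cycle edge weight $1/2$, and match auxiliary nodes to identical copies. This coupling gives $\Delta(S)^2\le\|W\|/2$, where
$$
W=\frac12\sum_{u,t}(a_{u,t}-a_{u,t+1})(a_{u,t}-a_{u,t+1})^\top.
$$
Both diagonal blocks of $W$ equal $(4/L)I$. The off-diagonal blocks vanish because the terms for $t$ and $t+L$ cancel. Thus
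$$
\Delta(S)^2\le2/L. \tag{12}
$$

**Integral cost.** Let $S'$ be universally fair. By (1), there is a perfect matching between the groups whose pairs have equal rows in $S'$. Let $Q$ be the corresponding projector, so that $QS'=0$. Then
$$
\|S-S'\|^2\ge\|QS\|^2\ge\Big\|Q\binom B0\Big\|^2=\frac12\|W'\|,\qquad W'=\sum_{\text{matched }ij}(a_i-a_j)(a_i-a_j)^\top,
$$
where $a_i=0$ for auxiliary nodes. We claim that $\|W'\|\ge17/(4L)$.

Charge each cycle node the cyclic distance to its partner if that partner lies on the same cycle. Otherwise charge it $L/4$. By (11) and the distance formula for $w_t$, the trace of the first $L\times L$ block of $W'$ is at least $2/L^3$ times the total charge.

If every cycle has charge at least $17L/8$, this trace is at least $17/4$. The claim follows.

Otherwise, some cycle has charge below $2L+L/8$. Every charge is at least one, and $L/4-1\ge L/8$, so this cycle is matched within itself. Write the partner of each even $t$ as $t+\delta_t$, where $\delta_t$ is odd and $|\delta_t|<L$. The partners exhaust the odd residues. Hence
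$$
\sum_t|\delta_t|<L+L/16,\qquad\sum_t\delta_t\equiv L\pmod{2L}.
$$
The congruence forces $|\sum_t\delta_t|\ge L$. Thus fewer than $L/32$ displacements have sign opposite to the sum. The first inequality also shows that fewer than $L/32$ have absolute value at least three.

More than $15L/16$ displacements therefore share the same value in $\{-1,1\}$. These pairs all flip the same coordinate of $v_t$. One diagonal entry of $W'$ is then at least
$$
\frac{15L}{16}\cdot\frac8{L^2}>\frac{17}{4L},
$$
which proves the claim.

Combining the claim with (12),
$$
\|S-S'\|-\Delta(S)\ge\big(\sqrt{17/8}-\sqrt2\big)L^{-1/2}\ge c\,\rho(S).\qquad\blacksquare
$$

## Appendix H. Proof of Theorem 4

Write $r=r(S^*)$ and $T=C-f(0)I$. Assumption 1 gives $\alpha^2(S^*)^2\preceq T^2\preceq\beta^2(S^*)^2$. For every matrix $R$ with $N$ columns, it follows that
$$
\alpha\|RS^*\|\le\|RT\|\le\beta\|RS^*\|. \tag{13}
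$$
In particular, $r(T)\le\beta r$. The pair $(T,f(0))$ is feasible in (6), so $r(\hat T)\le\beta r$ and
$$
\|\hat T-T+(\hat c-f(0))I\|\le2\epsilon.
$$
Any diagonal entry now gives $|\hat c-f(0)|\le2\epsilon+2\beta r$. Hence $\|\hat T-T\|\le\eta$. Part (i) follows from (4), (5) and (13).

For part (ii), use Theorem 1 and
$$
\alpha\|Q_{\hat\pi}^{1/2}S^*\|\le\|Q_{\hat\pi}^{1/2}T\|\le\Delta(\hat T)+\eta\le\beta\Delta(S^*)+2\eta.
$$

For part (iii), the bound $\rho(\hat T)^2\le\beta r(\beta\|S^*\|+\eta)$ implies $\rho(\hat T)\le3\beta\rho(S^*)+\epsilon$. By (13), Lemma 4 and part (i),
$$
\alpha\|Q_{\hat{\mathcal B}}S^*\|\le\|Q_{\hat{\mathcal B}}\hat T\|+\eta\le K_b\beta\Delta(S^*)+O_b\big(\beta\rho(S^*)+\epsilon\big).
$$
Fairness follows from (1), and the bound for the symmetric repair follows from Lemma 5. $\blacksquare$

## Appendix I. Proof of Theorem 5

Split the nodes into sets $U,U'$, each containing $N/4$ nodes of each group. The graph
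$$
S_0=\frac2N\big(\mathbf 1_U\mathbf 1_{U'}^\top+\mathbf 1_{U'}\mathbf 1_U^\top\big)
$$
is universally fair.

Divide $U\cap V_1$ into $n=N/8$ pairs. Form a random unit vector $a$ by giving each pair the opposite values $\pm2/\sqrt N$, with independent uniform orientations, and setting all other entries to zero. Form $a'$ independently in the same way on $U'\cap V_1$. Put
$$
S_{a,a'}=S_0+\theta(aa'^\top+a'a^\top).
$$
Its entries between $U$ and $U'$ lie in $[0,4/N]$. The vectors $a,a'$ are orthogonal to $\mathbf 1_U$, $\mathbf 1_{U'}$ and both group indicators. Thus $S_0$ and all $S_{a,a'}$ belong to the stated class.

For $x=\sqrt N a'$, we have $S_{a,a'}x=\theta\sqrt Na$. This vector vanishes on $V_2$ and has mean square $2\theta^2$ on $V_1$. Hence $\Delta(S_{a,a'})\ge\theta/\sqrt2$.

Whitening by the null covariance turns the alternative covariance into $I+E$, where $E=\frac\theta2(aa'^\top+a'a^\top)$. Let $\bar a,\bar a',\bar E$ be independent copies, and put $u=\langle a,\bar a\rangle$ and $u'=\langle a',\bar a'\rangle$. Gaussian integration shows that the chi-squared divergence of the mixture from the null satisfies
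$$
1+\chi^2=\mathbb E\det(I-E\bar E)^{-M/2}=\mathbb E\big(1-\theta^2uu'/4\big)^{-M}\le\mathbb E\,e^{M\theta^2(u^2+u'^2)/4}.
$$
The variables $u,u'$ are independent averages of $n$ uniform signs. Therefore $\mathbb Ee^{su^2}\le(1-2s/n)^{-1/2}$ for $0\le s<n/2$, and
$$
1+\chi^2\le(1-4M\theta^2/N)^{-1}\le2.
$$
The total variation distance is at most $\sqrt{\chi^2}/2\le1/2$, which proves the claim. $\blacksquare$
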